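# Additive inverse eigenvalue problems with multiple eigenvalues: a Fiedler-type theorem for every multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a real symmetric matrix whose diagonal may be changed freely. Its forcing number $z(K)$ is the least number of coordinates from which the eigenvalue equations determine an eigenvector by successive substitution. We prove that for every $p$ there is a constant $C_p$ with the following property. If $z(K)\ge C_p^{\,t_1+\cdots+t_p}$, then any $p$ distinct real numbers are eigenvalues of $K+D$, with multiplicities at least $t_1,\dots,t_p$, for some real diagonal $D$. The rest of the spectrum is left free, and no genericity or separation is assumed. Hence the largest attainable multiplicity $m(K)$ satisfies $m(K)\le z(K)<C_1^{\,m(K)+1}$, independently of the order of $K$. This extends to all multiplicities, in approximate form, Fiedler's theorem that $m(K)=1$ exactly when $z(K)=1$. The upper bound cannot be replaced by $o(m(K)^2)$.

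**Keywords:** inverse eigenvalue problems; multiple eigenvalues; real solvability; zero forcing; cut rank

**Mathematics Subject Classification:** 15A18, 15A29, 65F18, 05C50

## 1. Introduction

Let $K$ be a real symmetric $n$-by-$n$ matrix, let $\mu_1,\dots,\mu_p$ be distinct real numbers, and let $t_1,\dots,t_p$ be positive integers. The additive inverse eigenvalue problem (IEP) considered here is to find a real diagonal matrix $D$ such that

$$\dim\ker(K+D-\mu_jI)\ge t_j,\qquad j=1,\dots,p. \tag{1.1}$$

This means choosing the potential of a discrete Schrödinger operator, or the grounding springs of a vibrating structure, when the couplings are fixed. With $p=1$ it is the rank reduction problem of factor analysis without the definiteness constraint [1]. General accounts of IEPs can be found in [2].

Numerical methods for IEPs with multiple eigenvalues were analyzed by Friedland, Nocedal and Overton [3], and later by Sun and Sun [4] and by Shen, Li and Jin [5]. Ma, Li and Zhang [6] proposed a two-step Ulm-Chebyshev-like Cayley transform method. All of these analyses assume that a solution exists, which is a serious restriction. For instance, Examples 5.3 and 5.4 of [6], as printed, prescribe a double eigenvalue for a beaded string, although such a string has only simple eigenvalues. This raises the question of which structures can carry multiple eigenvalues at all.

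Over $\mathbb C$, a diagonal change can produce any characteristic polynomial [7], but this does not control geometric multiplicities. Classical sufficient conditions over $\mathbb R$ require well-separated targets [8]. Shapiro [1, 9] showed that large multiplicities are impossible for almost all data, and real and complex minimal completion ranks can differ [10].

For an arbitrary fixed matrix, the basic result is due to Fiedler [11]. Let $m(K)$ be the largest multiplicity of an eigenvalue of $K+D$ over all real diagonal $D$. Then $m(K)=1$ if and only if $K$ is permutation similar to an irreducible tridiagonal matrix. Higher multiplicities have mainly been studied when the off-diagonal entries may also vary within a given graph. In that setting, graphs of maximum multiplicity two were classified in [12], and zero forcing was introduced as an upper bound in [13].

We use the version of zero forcing that belongs to a fixed matrix. Call $B\subseteq\{1,\dots,n\}$ a *forcing set* if the other indices can be ordered as $i_1,i_2,\dots$ so that each linear form $x_{i_l}$ is a linear combination of the forms

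$$x_i\quad\text{and}\quad (Kx)_i,\qquad i\in B\cup\{i_1,\dots,i_{l-1}\}.$$

Let $z(K)$ be the least size of a forcing set. It does not depend on the diagonal of $K$. If $(K+D)x=\mu x$ and $x$ vanishes on $B$, then $x=0$ by substitution. Hence $m(K)\le z(K)$, and (1.1) requires $z(K)\ge\max_j t_j$. Moreover, $z(K)=1$ holds exactly for the matrices in Fiedler's theorem.

In this paper we prove a converse. For every real symmetric $K$ and all distinct real targets,

$$z(K)\ge C_p^{\,t_1+\cdots+t_p}\quad\Longrightarrow\quad\text{(1.1) has a real solution}, \tag{1.2}$$

where $C_p$ depends only on $p$. Thus multiplicities stay bounded on a class of matrices only when the eigenvectors obey a recurrence with boundedly many initial values, as they do for the string. When there is no such recurrence, every finite list can be prescribed on some member of the class. Beyond Fiedler's case, we know of no earlier bound for $z(K)$ in terms of $m(K)$ that holds for all $K$.

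Section 2 introduces the notation and some lemmas on cut rank. Section 3 describes a deflation method that creates eigenvectors successively. Section 4 shows that the method can be carried through and proves (1.2). Examples are given in Section 5, and conclusions in Section 6.

## 2. Preliminaries

*Generic* means outside a proper algebraic subset. The dimension of the solution space of a homogeneous linear system is upper semicontinuous in its coefficients. If the coefficients depend rationally on parameters, its minimum is attained generically. We use two classical facts.

**(H)** If a bilinear map $w$ on nonzero complex spaces $U\times U'$ satisfies $w(u,v)\ne0$ for all $u,v\neq0$, then its values span a space of dimension at least $\dim U+\dim U'-1$. This is Hopf's lemma; see [14].

**(F)** If $\Phi_0$ has maximal rank in a real linear space of linear maps, then every map in that space sends $\ker\Phi_0$ into $\operatorname{im}\Phi_0$; see [15].

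### 2.1. Systems and cut rank

The following language comes from isotropic systems [16] and Lagrangian chain-groups [17]. Let $V$ be a finite set of vertices. For $u\in(\mathbb R^2)^V$ write $u_i=(u_i',u_i'')$, and put

$$\omega_i(u,v)=u_i'v_i''-u_i''v_i',\qquad \omega=\sum_{i\in V}\omega_i .$$

Orthogonal complements refer to $\omega$. A *system* on $V$ is a subspace $L$ with $L^\perp=L$.

A vector $u$ has *slope* $d_i\in\mathbb R$ at $i$ if $u_i''=d_iu_i'$, and it is *vertical* at $i$ if $u_i'=0$. Both conditions hold when $u_i=0$. The *nullity* of $L$ at $d\in\mathbb R^V$ is the dimension of the space of vectors of $L$ with slopes $d$. A symmetric matrix $K$ gives the system

$$L_K=\{(x_i,-(Kx)_i)_{i\in V}:x\in\mathbb R^V\},$$

whose nullity at $d$ is $\dim\ker(K+\operatorname{diag}d)$.

Let $L[X]$ be the space of vectors of $L$ supported in $X$, and let $L|_X$ be the restriction of $L$ to $X$. Since $L^\perp=L$,

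$$L|_X=L[X]^\perp\ \text{ in }(\mathbb R^2)^X,\qquad \dim L|_X=|X|+\rho(X), \tag{2.1}$$

where $\rho(X)=|X|-\dim L[X]\ge0$ is the *cut rank*. For $L_K$ it equals $\operatorname{rank}K[V\setminus X,X]$.

By (2.1), $\rho(X)=\rho(V\setminus X)$. The function $\rho$ is submodular, because $L[X]+L[Y]\subseteq L[X\cup Y]$ and $L[X]\cap L[Y]=L[X\cap Y]$. Consequently, adding or removing a vertex changes $\rho$ by at most one, and

$$\rho(X\setminus Y)+\rho(Y\setminus X)\le\rho(X)+\rho(Y). \tag{2.2}$$

We call $L$ *uniform* if $\rho(X)=|X|$ whenever $|X|\le|V|/2$. For such $X$,

$$L[X]=0,\qquad L|_X=(\mathbb R^2)^X,\qquad \dim L[V\setminus X]=|V|-2|X|. \tag{2.3}$$

Given slopes off $T\subseteq V$, let $H$ consist of the vectors of $L$ with these slopes. By linear symplectic reduction, $H|_T$ is a system on $T$. We call it the *reduction* of $L$, and we call $\ker(H\to H|_T)$ its *kernel*. For any slopes on $T$, the nullity of $L$ is the dimension of the kernel plus the nullity of the reduction. Reductions compose, and their kernel dimensions add.

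For disjoint $P,Q\subseteq V$, define

$$\kappa(P,Q)=\min\{\rho(Z):P\subseteq Z\subseteq V\setminus Q\}.$$

A set $A$ is *linked* if $\kappa(P,Q)=\min(|P|,|Q|)$ for all disjoint $P,Q\subseteq A$; it suffices to check partitions of $A$. It is *$q$-flat* if $\kappa(P,Q)\le q$ for all such $P,Q$. Both properties pass to subsets.

### 2.2. Preliminary results

**Lemma 2.1.** *Let $A\subseteq V$ and let $\Sigma$ be a subspace of $(\mathbb R^2)^A$. For $d\in\mathbb R^{V\setminus A}$, let $\Lambda_\Sigma(d)$ consist of the $u\in L$ with slopes $d$ off $A$ and $u|_A\in\Sigma$. Suppose that $\dim\Lambda_\Sigma(d(\tau))$ is constant along a smooth curve near $\tau=0$. Then*

$$\sum_{i\notin A}\dot d_i(0)\,u_i'v_i'=0\qquad\text{for } u\in\Lambda_\Sigma(d(0)),\ v\in\Lambda_{\Sigma^\perp}(d(0)).$$

*Proof.* Extend $u$ to a continuous family $u(\tau)\in\Lambda_\Sigma(d(\tau))$. Then

$$0=\omega(v,u(\tau))=\sum_{i\notin A}(d_i(\tau)-d_i(0))\,v_i'u_i'(\tau).$$

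Divide by $\tau$ and let $\tau\to0$. □

Taking $A=\emptyset$ and $u=v$ shows that the nullity at generic slopes is zero. So a generic reduction has zero kernel, and

$$\dim\{u\in L: u\text{ has slopes }d\text{ off }A\}=|A|\qquad\text{for generic }d. \tag{2.4}$$

For disjoint $P,Q$, let $U(d)$ consist of the vectors of $L$ that vanish on $Q$ and have slopes $d$ off $P\cup Q$. The support of $U(d)$ is the same for all generic $d$. Its union with $P$ is denoted by $\operatorname{cl}(P;Q)$. This set can only grow when a vertex is added to $P$, whether from $Q$ or from outside $P\cup Q$. The next lemma refines the linking theorem of Tutte type in [17].

**Lemma 2.2.** *Let $X=\operatorname{cl}(P;Q)$.*

*(a) The sets $X$ and $\operatorname{cl}(Q;P)$ are disjoint.*

*(b) We have $\rho(X)=\kappa(P,Q)$, and $\dim U(d)=|P|-\kappa(P,Q)$ for generic $d$.*

*(c) The rational map sending $u\in L[X]$ to its slopes on $X\setminus P$ is dominant.*

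*Proof.* Varying one generic slope $d_i$ in Lemma 2.1 gives $u_i'v_i'=0$, which proves (a).

For generic $d$, the space $U(d)$ consists of the vectors of $L[X]$ with slopes $d$ on $X\setminus P$. Its generic element has $u_i'\ne0$ throughout $X\setminus P$. This proves (c) and gives $\dim L[X]=|X\setminus P|+\dim U(d)$, that is, $\dim U(d)=|P|-\rho(X)$.

If $P\subseteq Z\subseteq V\setminus Q$, imposing the slopes on $L[Z]$ gives $\dim U(d)\ge|P|-\rho(Z)$. Hence (b) holds. □

By (b), the cut rank of $P$ in a generic reduction to $A$ is $\kappa(P,A\setminus P)$. Thus generic reduction preserves $\kappa$, and $A$ is linked exactly when the generic reduction to $A$ is uniform.

The next lemma is due to Oum and Seymour [18]. We include its short proof.

**Lemma 2.3.** *Suppose that $L$ has no linked set with $q$ elements. Then every $X$ with $|X|\ge2$ and $\rho(X)\le q$ splits into two nonempty sets of cut rank at most $q$. In particular, $X$ contains a set $P$ with $\rho(P)\le q$ and $|X|/3\le|P|\le2|X|/3$.*

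*Proof.* If $\rho(X)<q$, split off one vertex. Otherwise, $A\mapsto\kappa(A,X)$ is the rank function of a matroid of rank $q$ on $V\setminus X$. Let $W$ be a basis. As $W$ is not linked, some $Z$ satisfies $\rho(Z)<\min(|W\cap Z|,|W\setminus Z|)$.

Now $\rho(Z\setminus X)\ge\kappa(W\cap Z,X)=|W\cap Z|>\rho(Z)$, so (2.2) gives $\rho(X\setminus Z)<q$. Replacing $Z$ by its complement gives $\rho(X\cap Z)<q$. Neither part equals $X$, since $\rho(X)=q$. For the last assertion, split repeatedly and keep the larger part. □

Adapting a term from zero forcing [19], we call a nonempty set $F$ a *fort* of $K$ if it is the support of a vector $x$ such that $Kx$ vanishes off $F$. The first half of the following proof is the tree packing argument of Robertson and Seymour [20].

**Lemma 2.4.** *If $L_K$ has no linked set with $q$ elements and $K$ has no $r$ pairwise disjoint forts, then $z(K)<7qr$.*

*Proof.* Lemma 2.3 gives a binary tree of sets of cut rank at most $q$, with root $V$ and singleton leaves. Choose sets $X_1,X_2,\dots$ of the tree successively, with $X_l$ minimal such that $X_l\setminus\bigcup_{h<l}X_h$ contains a fort. These forts are disjoint, so the process stops after $g<r$ steps.

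If $X_l$ is a leaf, put its vertex into $B$. Otherwise call $Y\setminus\bigcup_{h<l}X_h$ a *piece*, for each of the two children $Y$ of $X_l$. The last piece is $V\setminus\bigcup_l X_l$. The pieces partition $V\setminus B$ and contain no fort.

Each piece is obtained from a child, or from $V$, by removing the maximal earlier sets $X_h$ inside it. Each $X_h$ is removed in this way only once. By (2.2), the cut ranks of the pieces sum to at most $3gq$.

Fix a piece $I$ and treat its vertices one at a time. Let $U\subsetneq I$ be the set already treated. Let $G_U$ consist of the vectors of $L_K|_I$ vanishing on $U$, and put $G_U^0=G_U\cap L_K[I]$. Some form $u_i'$ with $i\in I\setminus U$ vanishes on $G^0_U$, since otherwise $I\setminus U$ would be a fort. Treat this $i$ next.

If $u_i'$ vanishes on all of $G_U$, then $x_i$ is a combination of the forms $x_h,(Kx)_h$ with $h\in U$. If not, put $i$ into $B$. The number $\dim G_U/G^0_U$ starts at $2\rho(I)$, never increases, and decreases whenever a vertex is put into $B$. The final set $B$ is forcing, and $|B|\le g+6gq<7qr$. □

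**Lemma 2.5.** *If all cut ranks of a system $L$ on $A$ are at most $q$, then there are lines $\Delta_i\subset\mathbb R^2$ through the origin such that*

$$\dim\Big(L\cap\bigoplus_{i\in B}\Delta_i\Big)\ge|B|-3q\qquad\text{for every }B\subseteq A.$$

*Proof.* Choose slopes with nullity zero. In each plane apply an element of $SL_2(\mathbb R)$ that makes the chosen line vertical. Then $L$ becomes $L_S$ for a symmetric matrix $S$.

Take a largest nonsingular submatrix $S[I,J]$ with $I\cap J=\emptyset$, so that $|I|\le q$. For distinct $i,j\notin I\cup J$, maximality gives $S_{ij}=S[i,J]S[I,J]^{-1}S[I,j]$. Change the diagonal so that this also holds for $i=j$.

Deleting the rows $J$ and the columns $I$ now leaves rank $|I|$, so the new matrix has rank at most $3q$. This proves the assertion for $B=A$. Requiring a vector to vanish off $B$ imposes at most $|A\setminus B|$ further conditions. □

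The lines $\Delta_i$ may be vertical, which would correspond to infinite diagonal entries.

## 3. The deflation method

Let $L^1,\dots,L^p$ be uniform systems on the same set $V$, and now write $n=|V|$. Call $T\subset V$ *small* if $4|T|+2\le n$, and put $F=V\setminus T$. A vector $x\in L^1[F]$ is *admissible for $T$* if $x_i'\ne0$ for all $i\in F$. By (2.3), a generic vector of $L^1[F]$ is admissible.

An admissible vector determines the slopes $x_i''/x_i'$ on $F$. Let $H^j$ be the space of vectors of $L^j$ with these slopes, and let $M^j=H^j|_T$ be the reduction. Since $x$ vanishes on $T$, it contributes to the nullity of $L^1$ whatever slopes are later chosen on $T$. We have therefore created one eigenvector and kept $|T|$ free parameters.

This suggests the following method. Here $r=t_1+\dots+t_p$, and $\Gamma$ is the constant of Lemma 4.7 below.

**Algorithm I: The deflation method**

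Step 1. If $K$ has $r$ disjoint forts, allot $t_j$ of them to $\mu_j$. On a fort with vector $x$ allotted to $\mu_j$, set $d_i=\mu_j-(Kx)_i/x_i$. Go to Step 4.

Step 2. Otherwise choose a linked set with $3\Gamma^r$ elements. Reduce all the systems $L_{K-\mu_jI}$ to it by the same generic slopes. Give the $j$th system the demand $t_j$.

Step 3. For $l=r-1,\dots,0$, while some demand is positive, do:

(a) Discard the systems with zero demand, and renumber the others.

(b) Choose a small set $T$ and an admissible $x$, and assign the slopes of $x$ off $T$.

(c) Assign further slopes, leaving $3\Gamma^l$ vertices, so that each reduction is uniform or has a kernel that meets its demand.

(d) Replace each system by its reduction. Lower its demand by the dimension of the kernel, but not below zero.

Step 4. Choose the remaining $d_i$ arbitrarily, and put $D=\operatorname{diag}d$.

**Remark 3.1.** The difficulty lies in Step 3(c). The slopes of $x$ are not generic, so Lemma 2.2 gives no information about the reductions $M^j$. A priori they could be tridiagonal, or they could consist of vertical vectors. We rule out such obstructions for a suitable $T$ by multiplying solutions coordinatewise and applying (H). Similar uses of products occur in the theory of special divisors [14].

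**Remark 3.2.** Algorithm I is an existence procedure in exact arithmetic. We make no claim about its cost or numerical stability.

## 4. Solvability analysis

We keep the notation of Section 3. All sets $T$ below are small.

**Lemma 4.1.** *For generic $x\in L^1[F]$ and every $j$:*

*(a) the kernel of $H^j\to M^j$ has dimension at most $3$;*

*(b) each nonzero $u\in H^j\otimes\mathbb C$ has $u_i'\neq0$ for more than half of the $i\in F$.*

*Proof.* (a) It suffices to find one admissible vector with this property. Enlarge $T$ to a set $T^+$ with $\lfloor n/2\rfloor-1$ elements, and put $S=V\setminus T^+$. By (2.3), $\dim L^j[S]\le3$, and some $\xi\in L^1[S]$ has $\xi_i'\ne0$ throughout $S$.

Use the slopes of $\xi$ on $S$ and generic slopes $d$ on $T^+$. Every vector of $L^j$ with these slopes is supported in $S$, so the nullity is at most $3$. Choose $y\in L^1$ with $y|_T=0$ and $y_i=(1,d_i)$ on $T^+\setminus T$. For small $\tau\ne0$, the vector $\xi+\tau y$ is admissible for $T$, and its slopes on $F$ tend to those just used. Semicontinuity gives (a).

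(b) Suppose that $Z=\{i\in F:u_i=0\}$ has at least $|F|/2$ elements. Since $u\neq0$, (2.3) gives $|Z|<n/2$ and $\dim L^j[V\setminus Z]=n-2|Z|\le|T|$. Choose $S\subseteq F\setminus Z$ with $|T|+1$ elements.

The slopes of $x$ on $S$ are those of $u$. They therefore lie in the image of a space of dimension at most $|T|$ under a rational map, and this image lies in a proper algebraic subset of $\mathbb C^S$. But $L^1[F]\to(\mathbb R^2)^S$ is onto, because $|T\cup S|\le n/2$. A generic $x$ avoids this situation for each of the finitely many pairs $(Z,S)$. □

A *test* is a triple $\beta=(j,A,\Sigma)$, where $A\subseteq T$ and $\Sigma$ is one of the following subspaces of $(\mathbb R^2)^A$:

- the vectors supported in a given $P\subseteq A$ (a *cut test*);
- the vectors that are vertical throughout $A$ (a *vertical test*).

For admissible $x$ and $d\in\mathbb R^{T\setminus A}$, let $\Lambda_\beta(x,d)$ consist of the $u\in H^j$ with slopes $d$ on $T\setminus A$ and $u|_A\in\Sigma$. Define $\Lambda_\beta^*(x,d)$ in the same way with $\Sigma^\perp$. Put

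$$\delta_\beta(T)=\min_{x,d}\dim\Lambda_\beta(x,d),\qquad \Pi_\beta(T)=\{i\in T\setminus A:\delta_\beta(T\setminus\{i\})<\delta_\beta(T)\}.$$

By (2.4) and Lemma 4.1(a), $0\le\delta_\beta(T)\le|A|+3$.

**Lemma 4.2.** *The number $\delta_\beta(T)$ is nondecreasing in $T$. Suppose that $(x,d)$ attains it, and let $u\in\Lambda_\beta(x,d)$ and $v\in\Lambda^*_\beta(x,d)$. Then there is a unique $w=w(u,v)\in H^1$ with*

$$w_i=\frac{u_i'v_i'}{(x_i')^2}\,x_i,\qquad i\in F. \tag{4.1}$$

*Moreover, $w$ has slope $d_i$ at every $i\in T\setminus(A\cup\Pi_\beta(T))$.*

*Proof.* Define $w$ on $F$ by (4.1). For $i\in F$, the slope of $x+\tau y$ at $i$ has derivative $\omega_i(x,y)/(x_i')^2$ at $\tau=0$. Move the slopes on $F$ in this way and keep $d$ fixed. If $\dim\Lambda_\beta$ stays constant, Lemma 2.1 gives

$$\sum_{i\in F}\omega_i(w,y)=0. \tag{4.2}$$

For $y\in L^1[F]$, the dimension is constant by minimality and semicontinuity. By (2.1), $w$ extends to a vector of $L^1$. The extension is unique because $L^1[T]=0$, and it lies in $H^1$ by (4.1).

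Now let $h\in T\setminus A$. By (2.3) there is $y\in L^1$ with $y_h=(1,d_h)$ and $y=0$ on $T\setminus\{h\}$. For small $\tau\ne0$, the vector $x+\tau y$ is admissible for $T\setminus\{h\}$ and has slope $d_h$ at $h$. Along this curve the dimension is therefore at least $\delta_\beta(T\setminus\{h\})$. By semicontinuity it is at most $\delta_\beta(T)$. This proves monotonicity.

If $h\notin\Pi_\beta(T)$, the dimension is constant and (4.2) holds for this $y$. Since $\omega(w,y)=0$, we obtain $\omega_h(w,y)=0$. Thus $w$ has slope $d_h$ at $h$. □

For generic $x$, Lemma 4.1(b) shows that the bilinear product (4.1) has no zero divisors, even over $\mathbb C$.

Let $\kappa_T^j$ and $\operatorname{cl}_T^j$ denote $\kappa$ and $\operatorname{cl}$ in $M^j$ for generic $x$. They are determined by generic ranks, so they do not depend on $x$. For the cut test given by $P\subseteq P\cup Q$, Lemma 2.2 shows that $\delta_\beta(T)$ equals $|P|-\kappa^j_T(P,Q)$ plus the kernel dimension in Lemma 4.1(a). Hence

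$$\kappa^j_{T'}(P,Q)\le\kappa^j_T(P,Q)+3\qquad\text{for }T\subseteq T'. \tag{4.3}$$

The next two lemmas address the two obstructions in Remark 3.1.

**Lemma 4.3.** *Every vertical test satisfies $2\delta_\beta(T)\le|A|+|\Pi_\beta(T)|+4$.*

*Proof.* Here $\Sigma^\perp=\Sigma$. Take $(x,d)$ generic. All products of vectors of $\Lambda_\beta(x,d)$ lie in $H^1$ and have slopes $d$ on $T\setminus(A\cup\Pi_\beta(T))$. By (2.4) and Lemma 4.1(a), they span a space of dimension at most $|A|+|\Pi_\beta(T)|+3$. By (H), this dimension is at least $2\delta_\beta(T)-1$. □

**Lemma 4.4.** *Let $A\subseteq T$ be partitioned into nonempty sets $P_1,P_2,P_3$. Let $\beta_1,\beta_2,\beta_3$ be their cut tests for $L^j$, and put $E=A\cup\bigcup_a\Pi_{\beta_a}(T)$. Then one of the sets $X_a=\operatorname{cl}^j_T(P_a;A\setminus P_a)$ has at most $18|E|$ elements.*

*Proof.* Put $e=|E|\ge3$, and suppose that $|X_a|>18e$ for all $a$. Fix a generic $x$. The sets $X_a$ are disjoint by Lemma 2.2(a) and the monotonicity of $\operatorname{cl}$. Choose subspaces $U_a\subseteq H^j$ that map isomorphically onto $M^j[X_a]$. By Lemma 2.2(b), $\dim U_a\ge|X_a|-|P_a|$.

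Let $a\neq b$, and take generic $u\in U_a$ and $v\in U_b$. Define $d$ by the slopes of $u$ on $X_a\setminus P_a$, the slopes of $v$ on $X_b\setminus P_b$, and generic free slopes elsewhere in $T\setminus A$. By Lemma 2.2(c), $d$ is generic, so Lemma 4.2 applies to $\beta_a$.

The product $w(u,v)$ has slopes $d$ on $T\setminus E$, yet it does not depend on the free slopes. Hence it vanishes on $T\setminus(X_a\cup X_b\cup E)$. By bilinearity, $w(u,v)$ exists and vanishes there for all $(u,v)\in U_a\times U_b$. From (H) and Lemma 4.1(a),

$$\dim M^1[X_a\cup X_b\cup E]\ge|X_a|+|X_b|-|P_a|-|P_b|-4 .$$

Let $\rho^1$ be the cut rank of $M^1$. Since $P_a,P_b\subseteq E$, we obtain $\rho^1(X_a\cup X_b\cup E)\le e+4$. Intersecting two of these sets and using submodularity gives

$$\rho^1(X_a\cup E)\le2e+8\le5e,\qquad a=1,2,3. \tag{4.4}$$

Now take $a=1$ and $b=2$. Fix a generic $u\in U_1$ and generic free slopes. For generic $v\in U_2$, and hence for all $v\in U_2$, the vector $w(u,v)|_T$ has the same generic slopes on $T\setminus(X_2\cup E)$.

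By (2.4), the vectors of $M^1$ with these slopes form a space of dimension $|X_2\cup E|$. This space contains $M^1[X_2\cup E]$. By (4.4), the map

$$v\longmapsto w(u,v)|_{T\setminus(X_2\cup E)}$$

has rank at most $5e$. This holds for generic $u$ and therefore for all $u\in U_1$.

By (F), there is a subspace $U_2^0\subseteq U_2$ of codimension at most $5e$ such that the restrictions of $w(U_1,U^0_2)$ to $T\setminus(X_2\cup E)$ span at most $5e$ dimensions. Define $U_1^0$ symmetrically. The sets $T\setminus(X_1\cup E)$ and $T\setminus(X_2\cup E)$ cover $T\setminus E$. The vectors of $H^1$ vanishing on $T\setminus E$ form a space of dimension at most $e+3$. Thus $w(U_1^0,U_2^0)$ spans at most $11e+3\le12e$ dimensions.

However, $\dim U_a^0\ge|X_a|-6e>12e$ for $a=1,2$, and $v\mapsto w(u,v)$ is injective for $u\ne0$. This is a contradiction. □

To use these lemmas we need the sets $\Pi_\beta(T)$ to be small. A random ordering of $V$ provides this. Given an ordering, $T_s$ denotes the set of its first $s$ vertices.

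**Lemma 4.5.** *For every integer $\gamma\ge p$ there are integers $c,\theta\ge2$, depending only on $p$ and $\gamma$, with the following property. Let $k\ge3$, $N=\gamma k$, $s_l=(c+1)\theta^lN$ and $n\ge4s_{p+1}+2$. Then $V$ has an ordering such that:*

*(a) for any three tests with $A\subseteq T_N$ and any $0\le l\le p$, there is $s\in[s_l,s_{l+1})$ at which the three sets $\Pi_\beta(T_s)$ have at most $k$ elements in total;*

*(b) for every $j$, all disjoint $P,Q\subseteq T_N$ and all $s_0\le s\le s_{p+1}$, if $\operatorname{cl}^j_{T_s}(P;Q)$ has at most $36N$ elements, then it contains fewer than $k$ elements of $T_N\setminus P$.*

*Proof.* Order $V$ uniformly at random, and specify subsets of $T_N$ by their positions.

(a) Fix a test and condition on the vertices in the positions of $A$. Reveal $T_s$ for $s=s_{p+1},\dots,N$ in decreasing order. For $s>N$, the vertex removed from $T_s$ is uniform in $T_s\setminus A$. Let $\chi_s$ be the indicator that it belongs to $\Pi_\beta(T_s)$. The conditional mean of $\chi_s$ is

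$$\pi_s=\frac{|\Pi_\beta(T_s)|}{s-|A|}\ge\frac{|\Pi_\beta(T_s)|}{s}.$$

By the monotonicity in Lemma 4.2, $\sum_s\chi_s\le N+3\le2N$.

The conditional mean of $2^{-\chi_s}$ is at most $\exp(-\pi_s/2)$. Hence $\prod_s2^{-\chi_s}\exp(\pi_s/2)$ has mean at most $1$, and $\exp(\frac12\sum_s\pi_s)$ has mean at most $4^N$. There are at most $2p\,3^N$ tests. The probability that $\sum_s\pi_s>8N$ for one of them is at most $2p\,12^N\exp(-4N)<1/2$.

Choose $\theta$ with $\ln\theta\ge24\gamma$. Then $\sum_{s_l\le s<s_{l+1}}1/s\ge24N/k$. If $\sum_s\pi_s\le8N$ for every test, averaging gives (a).

(b) Fix $j$, $s$ and disjoint sets of positions for $P,Q,R\subseteq T_N$ with $|R|=k$. Given $T_s$, $P$ and $Q$, the closure is determined, and $R$ is a uniform $k$-subset of a set with at least $s-N$ elements. The probability that the closure has at most $36N$ elements and contains $R$ is at most $(36N/(s-N))^k$. So (b) fails with probability at most

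$$p\,4^N\sum_{i\ge cN}\Big(\frac{36N}{i}\Big)^k\le p\,4^{\gamma k}\Big(\frac{36}{c}\Big)^k(1+c\gamma k).$$

Since $k\ge3$, this is at most $(c_0c^{-2/3})^k$, where $c_0$ depends only on $p$ and $\gamma$. For large $c$ it is less than $1/2$. Hence some ordering satisfies both assertions. □

Fix such an ordering. A statement about system $j$ *at level $s$* refers to $\kappa^j_{T_s}$ and $\operatorname{cl}^j_{T_s}$.

**Lemma 4.6.** *Let $0\le l\le p$, $q\ge k$ and $A\subseteq T_N$ with $|A|\ge9$. Suppose that no $q$-element subset of $A$ is linked for system $j$ at level $s_l$. Then some subset of $A$ with at least $|A|/9$ elements is $5q$-flat for system $j$ at level $s_{l+1}$.*

*Proof.* Apply Lemma 2.3 twice in the generic reduction to $A$, first to $A$ and then to the subset obtained. With (2.2), this gives a partition $A=P_1\cup P_2\cup P_3$ such that $|P_a|\ge|A|/9$ and $\kappa(P_a,A\setminus P_a)\le2q$ at level $s_l$.

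Choose $s$ by Lemma 4.5(a) for the three cut tests, and work at level $s$. In Lemma 4.4 we have $|E|\le N+k\le2N$. So one of the parts $P$, with $Q=A\setminus P$, satisfies $|\operatorname{cl}(P;Q)|\le36N$.

Let $P'\subseteq P$ and $X'=\operatorname{cl}(P';Q)\subseteq\operatorname{cl}(P;Q)$. By Lemma 2.2(b) and (4.3),

$$\rho(X')=\kappa(P',Q)\le\kappa(P,Q)\le2q+3.$$

By Lemma 4.5(b), $X'$ contains fewer than $k$ elements of $P\setminus P'$. Removing them shows that $\kappa(P',P\setminus P')\le2q+k+2$. By (4.3), the corresponding number at level $s_{l+1}$ is at most $2q+k+5\le5q$. Since $P'$ was arbitrary, $P$ is $5q$-flat at that level. □

We can now justify Step 3 of Algorithm I.

**Lemma 4.7.** *There is an integer $\Gamma\ge2$, depending only on $p$, with the following property. Let $k\ge3$, and let at most $p$ uniform systems $L^1,L^2,\dots$ be given on $n\ge\Gamma k$ vertices. Then there are a set $W$ with $k$ elements and slopes off $W$ such that:*

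*(a) the reduction of $L^1$ has nonzero kernel;*

*(b) each reduction is uniform or has a kernel of dimension at least $k$.*

*Proof.* By repeating a system, we may assume that there are exactly $p$. Define

$$\gamma_0=6^{p+1}p,\qquad \gamma_i=(45\gamma_{i-1})^i\gamma_0\quad(1\le i\le p).$$

Apply Lemma 4.5 with $\gamma=\gamma_p$, and put $\Gamma=5(c+1)\theta^{p+1}\gamma$.

*Choice of a level.* Call $(i,q,A)$ a *stage* if $0\le i\le p$, $q\ge k$ is an integer, $A\subseteq T_N$ has $\gamma_iq$ elements, and $A$ is $q$-flat at level $s_{p-i}$ for all but at most $i$ systems. The triple $(p,k,T_N)$ is a stage. Take a stage with least $i$.

If $i\ge1$, treat the exceptional systems in turn. For each one, pass to a subset that is linked for it at this level and is smaller by the factor $45\gamma_{i-1}$.

This is always possible. Otherwise, for some $q'\ge q$, a set with $45\gamma_{i-1}q'$ elements has no linked subset with $q'$ elements. Lemma 4.6 then gives a subset with $5\gamma_{i-1}q'$ elements that is $5q'$-flat for this system at level $s_{p-i+1}$. By (4.3), it is also $5q'$-flat there for the nonexceptional systems. This is a stage with index $i-1$, a contradiction.

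Shrinking further if necessary, we obtain a set $A$ with $\gamma_0q$ elements that is linked or $q$-flat for each system at level $s_{p-i}$. Put $T=T_{s_{p-i}}$. Assign the slopes of a generic admissible $x$ off $T$, and generic slopes on $T\setminus A$. Let $R^j$ be the reduction of $L^j$ to $A$. Each $R^j$ is either uniform or has all cut ranks at most $q$; in the second case we call it flat. The vector $x$ ensures (a).

*Flat systems.* Let $R^j$ be flat. Apply Lemma 4.5(a), with $l=p$, to the vertical test on $A$. By Lemma 4.3 and the monotonicity of $\delta_\beta$, the everywhere vertical vectors of $R^j$ form a space of dimension at most

$$\tfrac12(|A|+k+4)\le\tfrac12|A|+2q.$$

Hence at most $|A|/2+5q$ of the lines given by Lemma 2.5 for $R^j$ are vertical, and at least $4pq$ are not.

We may therefore choose disjoint sets $B_j\subset A$ with $4q$ elements, one for each flat system, on which the lines of that system are nonvertical. Assign the slopes of these lines on $B_j$. By Lemma 2.5, $R^j$ has at least $q\ge k$ independent vectors supported in $B_j$ with these slopes. They lie in the kernel of the reduction to $A\setminus B$, where $B=\bigcup_jB_j$ and $|B|\le4pq$.

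*Uniform systems.* Let $R^j$ be uniform, and let $\widetilde R^j$ be its reduction to $A\setminus B$. If $X\subseteq A\setminus B$ has at most $|A\setminus B|/2$ elements, then

$$\dim\widetilde R^j[X]\le\dim R^j[X\cup B]\le|B|.$$

So $\kappa(P,Q)\ge\min(|P|,|Q|)-4pq$ in $\widetilde R^j$.

It follows that every set with $6g$ elements, where $g\ge5pq$, contains a linked set with $g$ elements. Otherwise Lemma 2.3, applied to the generic reduction, would partition it into two parts of size at least $2g$ with $\kappa\le g<2g-4pq$.

Since $|A\setminus B|\ge6^p\cdot5pq$, we can apply this to the uniform systems in turn. We obtain a set $W$ with $k$ elements that is linked for all of them. Generic slopes on $A\setminus(B\cup W)$ give (b). □

We now prove the main result.

**Theorem 4.1.** *For every $p\ge1$ there is a constant $C_p$ with the following property. Let $K$ be a real symmetric matrix, let $\mu_1,\dots,\mu_p$ be distinct real numbers, and let $t_1,\dots,t_p$ be positive integers. If*

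$$z(K)\ge C_p^{\,t_1+\cdots+t_p},$$

*then there is a real diagonal matrix $D$ such that each $\mu_j$ is an eigenvalue of $K+D$ of multiplicity at least $t_j$.*

*Proof.* We first prove the following by induction on $r$. Given at most $p$ uniform systems on at least $3\Gamma^r$ vertices, and nonnegative integer demands with sum at most $r$, there are common slopes at which each nullity is at least the corresponding demand.

There is nothing to prove if all demands are zero. Otherwise discard the systems with zero demand, and apply Lemma 4.7 with $k=3\Gamma^{r-1}\ge r$. Every system whose kernel has dimension at least $k$ has met its demand. The other reductions are uniform on $3\Gamma^{r-1}$ vertices. By Lemma 4.7(a), the remaining demands sum to at most $r-1$. This completes the induction.

Now put $r=t_1+\dots+t_p$, $q=3\Gamma^r$ and $C_p=21\Gamma$. Then $z(K)\ge21r\Gamma^r=7qr$. By Lemma 2.4, either $K$ has $r$ disjoint forts or $L_K$ has a linked set with $q$ elements.

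In the first case, use Step 1 of Algorithm I. The eigenvalue equation for the vector of a fort involves $D$ only on that fort, so the choices are compatible. The resulting eigenvectors have disjoint supports and are independent.

In the second case, the systems $L_{K-\mu_jI}$ all have the same cut rank function. By Lemma 2.2, common generic slopes off the linked set reduce all of them to uniform systems. The statement proved above supplies the remaining slopes. □

**Corollary 4.1.** *Every real symmetric matrix $K$ satisfies*

$$m(K)\le z(K)<C_1^{\,m(K)+1}.$$

*Proof.* The first inequality was noted in Section 1. The second is Theorem 4.1 with $p=1$ and $t_1=m(K)+1$. □

**Corollary 4.2.** *For any class $\mathcal K$ of real symmetric matrices, the following are equivalent:*

*(a) $m(K)$ is unbounded on $\mathcal K$;*

*(b) $z(K)$ is unbounded on $\mathcal K$;*

*(c) every finite list of real numbers, counted with repetitions, is part of the spectrum of $K+D$ for some $K\in\mathcal K$ and some real diagonal $D$.*

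*Proof.* The inequality $m\le z$ gives (a)⇒(b). Theorem 4.1 gives (b)⇒(c), and (c)⇒(a) is immediate. □

The forcing number is unchanged by nonsingular diagonal congruence. So Theorem 4.1 also applies to $(K+D)x=\lambda Mx$ for any fixed positive diagonal mass matrix $M$.

## 5. Examples

For an $n$-by-$n$ matrix $K$ we have the lower bound

$$z(K)\ge\min_{|X|=\lfloor n/2\rfloor}\operatorname{rank}K[V\setminus X,X]. \tag{5.1}$$

Indeed, let $B$ be a smallest forcing set. The bound is trivial if $|B|\ge\lfloor n/2\rfloor$. Otherwise let $X$ consist of $B$ and the first $\lfloor n/2\rfloor-|B|$ forced indices. A vector of $L_K|_X$ is determined by $u_i$ for $i\in B$ and $u_i''$ for $i\in X\setminus B$. Hence (2.1) gives $\rho(X)\le|B|$.

**Example 5.1.** Suppose that $K_{ij}=0$ for $|i-j|>b$ and $K_{ij}\ne0$ for $|i-j|=b$, where $1\le b<n$. The first $b$ indices form a forcing set, so $m(K)\le b$. The beaded string with positive masses is the case $b=1$. This is why the repeated eigenvalues in Examples 5.3 and 5.4 of [6] cannot be realized by such a string.

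**Example 5.2.** Let the graph of $K$ be the $\ell$-by-$\ell$ square grid, $\ell\ge2$, with arbitrary nonzero couplings.

Every bisection cuts at least $\ell/2$ edges. Otherwise more than half of the rows and more than half of the columns would be uncut. They would all lie on one side and cover more than three quarters of the vertices.

The block $K[V\setminus X,X]$ has at most four nonzero entries in each row and column. Its rank is therefore at least one sixteenth of the number of cut edges, and (5.1) gives $z(K)\ge\ell/32$. Thus (1.1) is solvable for all couplings and all targets once $\ell\ge32\,C_p^{\,t_1+\cdots+t_p}$.

**Example 5.3.** For generic $K$ of order $n$, (5.1) gives $z(K)\ge\lfloor n/2\rfloor$. Symmetric matrices of nullity at least $t$ have codimension $t(t+1)/2$, so $m(K)(m(K)+1)/2\le n$ for generic $K$, as in [1]. Consequently,

$$z(K)\ge\frac{m(K)^2+m(K)-2}{4}.$$

By Corollary 4.1, $m(K)\to\infty$ as $n\to\infty$. Hence the upper bound in that corollary cannot be replaced by $o(m(K)^2)$.

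## 6. Conclusions

For a real symmetric matrix with fixed off-diagonal entries, the forcing number and the largest attainable multiplicity bound each other, independently of the order of the matrix. A sufficiently large forcing number allows a given finite list of eigenvalues, with repetitions, to be assigned by a real diagonal change.

The theorem does not control the rest of the spectrum or the signs of the diagonal entries, and our constants are very large. The best general bound for $z(K)$ in terms of $m(K)$ lies between quadratic and exponential. Whether it is polynomial remains open.
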